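# Cost Recovery at Supply Function Equilibrium in Networked Electricity Markets

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider the market of Xiao, Bandi and Wei, in which $N\ge3$ suppliers with convex costs bid scalar supply functions to serve inelastic demand on a DC network. All suppliers are paid one price, and the line and capacity limits are shared constraints on their bids. The equilibrium analyzed so far costs at most $1+1/(N-2)$ times the optimum, but it can force a supplier to produce at a loss. We ask how efficient an equilibrium can be if every supplier must recover its cost. We prove that such an equilibrium exists in every strictly feasible market, and we determine the worst-case cost ratio of the best one. If the network cannot be divided into three connected, pairwise adjacent regions that each contain a generator (for example, if it is radial), the ratio is exactly $1+1/(N-2)$. On every 2-connected network it is exactly $\max\{2,N-2\}$. For all remaining topologies we determine it within a factor of two. If instead each capacity limit restricts only its owner's bid, and minimum outputs are zero, the same three-region condition decides whether a cost-recovering equilibrium is guaranteed to exist.

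**Index Terms.** Electricity markets, supply function equilibrium, cost recovery, price of stability, network topology

## I. Introduction

Transmission limits often require a power system to run an expensive generator while cheaper capacity stands idle elsewhere. A market has to pay that generator enough to keep it running. This is difficult when all energy is settled at a single price, because a price that covers the expensive generator also invites the cheaper ones to produce more.

Xiao, Bandi and Wei [1] study a market of this kind. Suppliers submit supply functions, the independent system operator (ISO) clears them at one price, and a bid is admissible only if the resulting dispatch is feasible. They show that a certain supply function equilibrium (SFE) has total cost at most $1+1/(N-2)$ times the optimum, where $N$ is the number of suppliers. They then refine this bound using the network topology.

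In a market without a network, a supplier can avoid a loss by bidding itself out of the dispatch. Here that bid may overload a line, in which case it is not admissible. As a result, the equilibrium of [1] can pay a supplier less than its cost. This paper asks whether there is an equilibrium at which *no supplier loses money*, and how efficient it can be. We call such an equilibrium *viable*.

We assume $N\ge3$, convex costs, strict feasibility, and that all limits are shared constraints. Worst cases are taken over costs, loads, admittances and limits, with the graph and the generator locations fixed. Our results are as follows.

- A viable SFE always exists.
- Call a division of the network into three connected, pairwise adjacent regions, each with a generator, a *triangle partition*. If there is none, the dispatch of [1] is viable at a suitable equilibrium price. The worst-case cost ratio of the best viable SFE is then exactly $1+1/(N-2)$.
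- Otherwise, let $\mu$ be the least number of generators in a region of a triangle partition, and let $\Gamma=(N-\mu-1)/\max\{\mu-1,1\}$. The worst-case ratio lies between $\max\{2,\Gamma/2\}$ and $\max\{2,\Gamma\}$. The upper value is attained on every 2-connected network, where $\Gamma=N-2$, and on some networks with a single cycle.
- Partial recovery does not remove the growth in $N$. If suppliers need recover only a fraction $\beta$ of their costs, the ratio on a 2-connected network is exactly $\beta(N-2)$ whenever this number is at least 2.

Adding suppliers therefore improves the guarantee on radial networks and worsens it on 2-connected ones. We also treat the variant in which capacity limits are private and minimum outputs are zero. There, a triangle partition can rule out viable equilibria altogether.

Section II discusses earlier work, and Section III sets up the market. Section IV states the results, Section V evaluates them on examples, and Section VI concludes. The proofs are in the appendices.

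## II. Related Works

Two lines of work bear on our question. The first concerns the efficiency of supply function bidding, a model due to Klemperer and Meyer [2]. Johari and Tsitsiklis [3] introduced the scalar bids used here and proved the tight bound $1+1/(N-2)$ without a network. Xu, Li and Low [4] added capacity limits. Lin and Bitar [5] obtained network bounds under nodal prices, assuming that the ISO moves simultaneously with the suppliers and that no supplier is pivotal at its bus. Under nodal prices with other bid formats, equilibria may fail to exist [6].

The second line concerns games with shared constraints [7], [8]. These typically have many equilibria. The *variational* ones are those in which all players attach the same multiplier to each shared constraint. Kulkarni [9] showed that the others can be arbitrarily inefficient in resource allocation games. The two notions are compared for peer-to-peer electricity trading in [10], and selection among equilibria by fairness is studied in [11]. We select by cost recovery and measure the best equilibrium that remains, following the price of stability of [12].

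The closest work is [1], whose model we adopt. Its Proposition 1 asserts that all SFE have the same supply profile. The proof uses common line multipliers, so it applies to variational equilibria, and Example 1 below shows that other equilibrium profiles exist. Viability generally requires non-variational equilibria. To our knowledge, neither the existence nor the efficiency of viable equilibria has been studied in this market.

We use three known ideas. Modified costs and kinked worst-case costs come from [3] and [1]. Loop flows can push the marginal value of power at a bus above every generator's marginal cost; see [13] for such three-bus effects. DC flows decompose over the blocks of a graph; see, for example, [14]. Our model has no side payments. With counter-trading, zonal prices can yield efficient dispatch in large markets [15].

## III. System Model

The network is a connected simple graph $(\mathcal N,\mathcal E)$. Each bus in $\mathcal N_g\subseteq\mathcal N$ has one generator, owned by its own supplier, and $N=|\mathcal N_g|\ge3$. We call the graph together with $\mathcal N_g$ the *topology*. Throughout,
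$$K=N-2,\qquad \kappa=1+1/K\le 2 .$$

Loads $d\ge0$ are inelastic, and we scale the total demand to 1. Each line has a positive admittance and a positive flow limit. Flows follow the DC model: the injections equal $\mathbf L\vartheta$, where $\mathbf L$ is the admittance-weighted Laplacian and $\vartheta$ is the vector of voltage angles. The flow on a line is its admittance times the angle difference across it.

With shift-factor matrices $A_g,A_\ell$ and capacity limits $0\le\underline s_n<\bar s_n$, the feasible supply profiles form the polytope
$$P=\Big\{s:\ \sum_n s_n=1,\ \ \underline s\le s\le\bar s,\ \ -f\le A_gs+A_\ell d\le f\Big\}.$$

**Assumption 1.** Each cost function $c_n$ is convex, strictly increasing and differentiable on $[0,\infty)$, and $c_n(0)=0$.

**Assumption 2.** Some $s^\circ\in P$ satisfies all the inequalities strictly.

An *instance* on a topology is a choice of loads, admittances, limits and costs that satisfies both assumptions. We do not need the assumption in [1] that every generator is dispensable, although all our examples satisfy it.

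### A. Benchmark: Social Optimum

Write $C(s)=\sum_nc_n(s_n)$, and let $s^*$ minimize $C$ over $P$. Note that $C(s^*)>0$.

### B. Supply Function Bidding and Cost Recovery

Supplier $n$ chooses $w_n\ge0$ and offers the quantity $1-w_n/p$ at price $p$. For $w\ne0$ the market clears at
$$p(w)=\frac{\sum_nw_n}{N-1},\qquad s_n(w)=1-\frac{w_n}{p(w)},$$
and supplier $n$ earns $u_n=ps_n-c_n(s_n)$. A bid profile is *admissible* if $w\neq0$ and $s(w)\in P$. Admissible profiles correspond one-to-one to pairs $(s,p)\in P\times(0,\infty)$ through $w_n=p(1-s_n)$, and we describe them by these pairs.

**Definition 1 (SFE).** An SFE is an admissible profile at which no supplier can gain by a unilateral change of bid that keeps the profile admissible.

All limits are thus shared, as in the existence proof in [1]. The first-order conditions in [1] impose on each supplier only the line limits and its own capacity limits. Section IV-C treats that variant.

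**Definition 2 (Viability).** Let $0<\beta\le1$. An SFE $(s,p)$ is *$\beta$-viable* if $ps_n\ge\beta c_n(s_n)$ for all $n$. It is *viable* if it is 1-viable.

## IV. Efficiency Loss at Viable SFE

### A. The Set of Equilibria

Define
$$g_n(x)=\Big(1+\frac xK\Big)c_n'(x),\qquad q_n(s)=\frac{1-s_n}{N-1}.$$
For $s\in P$, the vector $q(s)$ is nonnegative and sums to 1. Let $e_n$ be the $n$th unit vector. We say that supplier $n$ *can increase* at $s$ if $s+\tau(e_n-q(s))\in P$ for some $\tau>0$, and *can decrease* if this holds for some $\tau<0$.

Let $s^{**}$ be the unique minimizer over $P$ of the strictly convex function
$$\hat C(s)=\sum_n\int_0^{s_n}g_n(x)\,dx .$$
This is the profile analyzed in [1].

**Proposition 1.** A pair $(s,p)\in P\times(0,\infty)$ is an SFE if and only if

- $g_n(s_n)\ge p$ for every $n$ that can increase, and
- $g_n(s_n)\le p$ for every $n$ that can decrease.

The variational equilibrium has $s=s^{**}$ and $p=\sum_nq_n(s)g_n(s_n)$.

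*Proof:* See Appendix A.

The variational price is an average of modified marginal costs, so it may fail to cover an expensive supplier.

**Example 1.** Take the path 1–2–3, with a generator at each bus, capacity limits $[0,1]$, and all load at bus 3. Line $\{1,2\}$ has limit 2 and line $\{2,3\}$ has limit $f<1$. Costs are linear. By Proposition 1, a profile with $s_3=1-f$ and $s_1,s_2>0$ is an SFE at price $p$ exactly when $\max\{g_1,g_2\}\le p\le g_3$.

1. Let $f=1/2$, with unit costs $(1,1,4)$. Then $s^{**}=(\frac14,\frac14,\frac12)$ and $g=(\frac54,\frac54,6)$. The variational price is $39/16$, well below supplier 3's unit cost. The same dispatch is a viable SFE at any $p\in[4,6]$.
2. Let $f=1-\varepsilon$ for small $\varepsilon$, with unit costs $(\varepsilon,1,2)$. Then $s=(\varepsilon,1-2\varepsilon,\varepsilon)$ and $p=2$ form a viable SFE of cost above 1. The optimal cost is below $3\varepsilon$.

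### B. Analysis of Efficiency Loss

By the second part of Example 1, no bound holds for *all* viable equilibria, even on a path. We therefore study the best one. A lower bound on its cost applies to every rule for selecting a viable equilibrium.

**Definition 3.** The *price of stability* $\mathrm{PoS}_\beta$ of an instance is the infimum of $C(s)/C(s^*)$ over its $\beta$-viable SFE. For a fixed topology, $\rho_\beta$ is the supremum of $\mathrm{PoS}_\beta$ over all instances.

#### 1) Preliminaries on Graph Theory

For a set $X$ of buses, let $N_X$ be the number of generators in $X$.

**Definition 4 (Triangle partition).** A triangle partition is a partition $(X,Y,Z)$ of the buses such that each part is connected, each part contains a generator, and every two parts are joined by a line. If one exists, let $\mu$ be the least number of generators in a part, over all triangle partitions, and set
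$$\Gamma=\frac{N-\mu-1}{\max\{\mu-1,\,1\}} .$$

Since $\mu\le N/3$, we have $1\le\Gamma\le N-2$.

**Example 2.** A radial network has no triangle partition, because such a partition yields a cycle. The IEEE 14-bus system has generators at buses 1, 2, 3, 6 and 8. The sets $\{1\}$ and $\{2\}$ and the remaining twelve buses form a triangle partition, so $\mu=1$ and $\Gamma=3$.

#### 2) Existence and Analytical Upper Bound

**Theorem 1.** Consider any instance.

(a) If the topology has no triangle partition, then $s^{**}$ with the price $\max_ng_n(s_n^{**})$ is a viable SFE, and
$$C(s^{**})\le\Big(1+\frac{\max_ns_n^*}{N-2}\Big)C(s^*).$$

(b) If it has a triangle partition, then for each $\beta\in(0,1]$ there is a $\beta$-viable SFE $(s,p)$ with
$$C(s)\le\max\{2,\beta\Gamma\}\,C(s^*).$$

*Proof:* See Appendix B.

The inequality in (a) is the one from which [1] derives its bound in terms of effective flow limits. On these topologies, that bound therefore holds at a viable equilibrium. The reason is that the price can be raised safely, since every supplier that would then like to produce more is stopped by a binding constraint.

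On a loop, this argument fails. A supplier that increases its output displaces competitors on both sides of a congested line, and the net effect may relieve the line. No constraint stops this supplier, so its modified marginal cost caps the price. A slightly more expensive supplier must then be switched off, even if it is far better placed to relieve the line. Replacing one unit of its output can take almost $N-2$ units from the first supplier.

#### 3) Tightness

**Theorem 2.** For every topology and every $\beta\in(0,1]$, we have $\rho_\beta\ge1+1/(N-2)$. In addition, every triangle partition $(X,Y,Z)$ gives
$$\rho_\beta\ \ge\ \beta\,\frac{N-N_Y-1}{\max\{N_X-1,\,1\}} .$$

*Proof:* See Appendix C.

Together, the two theorems give the following classification.

**Corollary 1.**

(a) If there is no triangle partition, then $\rho_\beta=1+1/(N-2)$ for all $\beta\in(0,1]$.

(b) Otherwise, $\max\{2,\Gamma/2\}\le\rho_1\le\max\{2,\Gamma\}$. The upper bound is exact if some triangle partition has two parts with $\mu$ generators each.

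(c) If the graph is 2-connected, then $\rho_1=\max\{2,N-2\}$. Moreover, $\rho_\beta=\beta(N-2)$ whenever $\beta(N-2)\ge2$.

*Proof:* See Appendix D.

In particular, no topology has $\rho_1$ strictly between $1+1/(N-2)$ and 2.

### C. Private Capacity Limits

Suppose now that a deviating supplier must respect only the line limits and its own capacity limits. Call the resulting equilibria *private-limit SFE*. Since more deviations are allowed, each of them is an SFE, and the lower bounds of Theorem 2 still apply. Triangle partitions now decide existence.

**Theorem 3.** Consider instances with $\underline s=0$.

(a) If the topology has no triangle partition, then in every such instance $s^{**}$ is the supply profile of a viable private-limit SFE.

(b) If it has one, then for every $\beta\in(0,1]$ some such instance, with linear costs, has no $\beta$-viable private-limit SFE.

*Proof:* See Appendix E.

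## V. Examples

Table I lists exact values from Corollary 1. A "triangle with feeders" is a three-bus cycle with a tree attached at each bus. It is weakly cyclic in the sense of [1], and its three feeders form its only triangle partition.

**Table I. Worst-case cost ratios**

| Topology | $N$ | Guarantee $1+\frac1{N-2}$ without cost recovery | $\rho_1$ |
|---|---|---|---|
| Any radial network | 30 | 29/28 | 29/28 |
| Triangle, feeders with 10, 10, 10 generators | 30 | 29/28 | 19/9 |
| Triangle, feeders with 5, 5, 20 generators | 30 | 29/28 | 6 |
| Triangle, feeders with 1, 1, 28 generators | 30 | 29/28 | 28 |
| Any 2-connected network | 30 | 29/28 | 28 |
| Graph of the IEEE 14-bus system | 5 | 4/3 | 3 |

A single cycle can thus be as harmful as a complete mesh. These values are worst cases over all data on the given graph. The instances that approach them have very unequal admittances and sharply bending costs, so the table does not estimate the loss under standard test data.

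## VI. Conclusion

With a single price and shared limits, cost recovery is always compatible with equilibrium, but its effect on efficiency depends on the topology. Without a triangle partition, it leaves the guarantee $1+1/(N-2)$ intact. With one, the worst-case ratio is at least 2 and of order $N/\mu$. On such networks, a guarantee of both cost recovery and near-optimal dispatch requires a change to the market rules. We have not closed the factor of two in Corollary 1(b) for general topologies.

## Appendix A: Proof of Proposition 1

Fix an admissible profile and a supplier $n$. The other bids sum to $W=p(K+s_n)>0$. If supplier $n$ changes its bid so that its output becomes $x$, the price becomes $W/(K+x)$ and the supply profile becomes
$$s+\frac{(N-1)(x-s_n)}{K+s_n}\,\big(e_n-q(s)\big).$$
Every $x\in(-K,1]$ arises from exactly one bid. Hence the admissible values of $x$ form an interval in $[0,1]$. This interval extends above (below) $s_n$ exactly when $n$ can increase (decrease).

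The profit $Wx/(K+x)-c_n(x)$ is concave in $x$. Its derivative at $s_n$ is
$$\frac{K}{K+s_n}\big(p-g_n(s_n)\big).$$
This proves the characterization.

The chain rule gives $\partial u_n/\partial w_n=K(g_n-p)/((N-1)p)$, where $g_n=g_n(s_n)$. A variational equilibrium is therefore an admissible $w$ with $\sum_n(g_n-p)(w_n'-w_n)\le0$ for all admissible $w'$. Admissibility is preserved by positive scaling, so this condition is equivalent to
$$\sum_n(g_n-p)(1-s_n)=0\quad\text{and}\quad\sum_n(g_n-p)(1-y_n)\le0\ \ \text{for all } y\in P.$$
The equality says that $p=q(s)\cdot g$. Given the equality, the inequality says that $g\cdot(y-s)\ge0$ on $P$, which means $s=s^{**}$. ∎

## Appendix B: Proof of Theorem 1

### A. Preparation

We say that $\pi\in\mathbb R_+^N$ *supports* $s\in P$ if $s$ minimizes $\pi\cdot y$ over $y\in P$. In that case $\pi\cdot v\ge0$ for every feasible direction $v$ at $s$. Taking $v=\pm(e_j-q(s))$ gives
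$$\pi_j\ge q(s)\cdot\pi\ \text{ if $j$ can increase},\qquad \pi_j\le q(s)\cdot\pi\ \text{ if $j$ can decrease}.\tag{1}$$

A *block* is a bridge or a maximal 2-connected subgraph. Deleting the lines of a block leaves one component for each bus of the block. We call these components its *branches*. A *junction* is a block with at least three branches that contain generators.

The flows on the lines of a block depend only on the total injection in each of its branches. Indeed, they solve the DC equations of the block with these totals as injections, and that solution is unique.

**Lemma 1.** If a branch of a junction contains a generator, then it is a part of a triangle partition.

*Proof.* Let the branch meet the junction at bus $i$. Let $i'$ and $i''$ be two other buses of the junction whose branches contain generators. The junction is 2-connected, so by Menger's theorem it has paths from $i$ to $i'$ and from $i$ to $i''$ that share only $i$.

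Delete $i$. The rest of the junction is connected, so the two paths can be grown into a partition of it into two connected sets. These sets are adjacent to each other and to $i$. Replacing every bus by its branch gives the triangle partition. ∎

For a vector $r$ indexed by generators, let $r(X)$ be the sum of its entries in $X$.

**Lemma 2.** Let $j\ne k$ be generators, and let $r$ be a probability vector with $r_m>0$ for $m\ne j$. There is an injection vector $v$ whose flow on each line is a nonnegative multiple of the flow of $e_j-r$ on that line, and which has one of the following forms:

(i) $v=e_j-e_k$;

(ii) $v=(1-r(Y))e_j-r(X)e_k-\sum_{m\notin X\cup Y}r_me_m$, where $Y\ni j$ and $X\ni k$ are disjoint branches of junctions.

*Proof.* Say that a block *separates* if $j$ and $k$ lie in different branches of it. The separating blocks form a chain from $j$ to $k$. In a separating block that is not a junction, only the branches of $j$ and $k$ contain generators. There, $e_j-r$ acts as a transfer of at least $r_k>0$ from the first branch to the second.

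Suppose no separating block is a junction, and take $v$ as in (i). On each separating block it acts as a positive transfer between the same two branches. On every other block it creates no flow.

Otherwise, let $Y$ be the branch containing $j$ of the first junction in the chain, and let $X$ be the branch containing $k$ of the last one. These sets are disjoint. The vector (ii) arises from $e_j-r$ by moving all injections in $Y$ to $j$ and all injections in $X$ to $k$. There are three kinds of blocks.

- If a block lies inside neither $X$ nor $Y$, then each of $X$ and $Y$ is contained in a single branch of it. Its branch totals, and hence its flows, do not change.
- If a block lies inside $Y$, then all buses outside $Y$ lie in its branch containing $k$. If the block does not separate, $v$ creates no flow on it. If it separates, it precedes the first junction, and both $v$ and $e_j-r$ act as positive transfers from the branch of $j$ to that of $k$.
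- If a block lies inside $X$, then all buses outside $X$ lie in its branch containing $j$, and the same argument applies. ∎

**Lemma 3.** Suppose $\pi$ supports $s$, and supplier $j$ can increase at $s$. If there is no triangle partition, then $\pi_j=\max_k\pi_k$. If there is one and $\mu\ge2$, then $\Gamma\pi_j\ge\max_k\pi_k$.

*Proof.* Write $q=q(s)$. We have $q_m>0$ for all $m\ne j$. Otherwise $s_m=1$, a third supplier has output zero, and the direction $e_j-q$ would make that output negative.

Fix $k\ne j$ and take $v$ from Lemma 2 with $r=q$. Each entry and each line flow of $v$ is a nonnegative multiple of the corresponding quantity for the feasible direction $e_j-q$. Hence $v$ is a feasible direction, and $\pi\cdot v\ge0$.

In case (i), this gives $\pi_k\le\pi_j$. By Lemma 1, case (ii) requires a triangle partition, and then $N_X,N_Y\ge\mu$. In that case $\pi\ge0$ gives $q(X)\pi_k\le(1-q(Y))\pi_j$. For $\mu\ge2$,
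$$\frac{1-q(Y)}{q(X)}=\frac{N-1-N_Y+s(Y)}{N_X-s(X)}\le\frac{N-\mu-s(X)}{\mu-s(X)}\le\frac{N-\mu-1}{\mu-1}=\Gamma .$$
The first inequality uses $s(Y)\le1-s(X)$. The second uses $s(X)\le1$ and $N-\mu>\mu$. ∎

### B. Proof of Part (a)

The vector $\pi_n=g_n(s_n^{**})$ supports $s^{**}$. Put $p=\max_n\pi_n>0$. By Lemma 3, every supplier that can increase has $\pi_n=p$, so $(s^{**},p)$ is an SFE by Proposition 1. It is viable because $c_n(x)\le xc_n'(x)\le xg_n(x)$.

As in [3] and [1], the inequalities $c_n(x)\le\int_0^xg_n\le(1+x/K)c_n(x)$ give
$$C(s^{**})\le\hat C(s^{**})\le\hat C(s^*)\le\big(1+\max_ns_n^*/K\big)C(s^*).\qquad∎$$

### C. Part (b): Construction of the Equilibrium

Define the average cost $a_n(x)=c_n(x)/x$, with $a_n(0)=c_n'(0)$. It is continuous and nondecreasing, and $a_n\le c_n'\le g_n$. Let $\theta=1/\Gamma$ if $\mu\ge2$, and let $\theta=0$ if $\mu=1$. Fix constants
$$0<p_0<\beta\min_na_n(1/N),\qquad \theta_0=\min_nq_n(s^\circ)\in(0,1),\qquad M=\frac{2}{\theta_0}\max_nc_n'(1).$$
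For $(s,\pi)\in P\times[0,M]^N$, write $m_n=c_n'(s_n)$ and $g_n=g_n(s_n)$, and define
$$p=\max\Big\{p_0,\ q(s)\cdot\pi,\ \theta\max_n\pi_n\Big\},\qquad
\psi_n=\max\Big\{g_n,\ \frac{(K+1)\,p\,m_n}{Kp+(1-s_n)m_n}\Big\}.\tag{2}$$
These are continuous functions of $(s,\pi)$, and they satisfy
$$m_n\le g_n\le\psi_n\le\kappa m_n\le M,\qquad\qquad g_n<p\ \Rightarrow\ \psi_n<p.\tag{3}$$
For the implication, note that the fraction in (2) is below $p$ exactly when $(K+s_n)m_n<Kp$, that is, when $g_n<p$.

*Step 1: A fixed point.* Map $(s,\pi)$ to the set of pairs $(s',\pi')$ such that

- $s'$ minimizes $\pi\cdot y$ over $y\in P$, and
- each $\pi_n'$ maximizes $t\,(\beta a_n(s_n)-p)$ over $t\in[\psi_n,M]$.

This correspondence has nonempty compact convex values, and it is upper hemicontinuous by the maximum theorem. Kakutani's theorem gives a fixed point $(s,\pi)$. At this point $\pi$ supports $s$, and
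$$\pi_n\ge\psi_n,\ \text{ with equality if }\beta a_n(s_n)<p.\tag{4}$$

*Step 2: Costs are recovered.* Suppose $\beta a_n(s_n)>p$ for some $n$. Then $\pi_n=M$. Since $\pi\cdot s\le\pi\cdot s^\circ$, we get
$$p\ge q(s)\cdot\pi\ge q(s^\circ)\cdot\pi\ge\theta_0M>a_n(s_n),$$
a contradiction. Thus
$$\beta a_n(s_n)\le p\quad\text{for all }n.\tag{5}$$
Some supplier has $s_n\ge1/N$, so (5) gives $p>p_0$. Hence $p=\max\{q(s)\cdot\pi,\ \theta\max_n\pi_n\}$.

*Step 3: The pair $(s,p)$ is an SFE.* Suppose $j$ can increase. By (1) and Lemma 3, $\pi_j\ge p$. If $g_j<p$, then $\beta a_j(s_j)<p$, and (3) and (4) give $\pi_j=\psi_j<p$, a contradiction. So $g_j\ge p$.

If $j$ can decrease, then $g_j\le\pi_j\le q(s)\cdot\pi\le p$. By Proposition 1 and (5), $(s,p)$ is a $\beta$-viable SFE.

### D. Part (b): The Cost of This Equilibrium

Let $y=s^*$ and $\Lambda=\max\{2,\beta\Gamma\}$. We may assume $y\ne s$. Let
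$$\mathcal D=\{n:y_n<s_n\},\qquad\mathcal U=\{n:y_n>s_n\}.$$
For $n\in\mathcal D$ we have $s_n>0$, and so $\pi_n\ge m_n>0$. Let $\eta=\max_{n\in\mathcal D}m_n/\pi_n\le1$, and let $\ell\in\mathcal D$ attain this maximum. By convexity and $\pi\cdot(y-s)\ge0$,
$$\sum_{n\in\mathcal D}\big(c_n(s_n)-c_n(y_n)\big)\le\eta\sum_{n\in\mathcal D}\pi_n(s_n-y_n)\le\eta\sum_{n\in\mathcal U}\pi_n(y_n-s_n).$$
Therefore
$$C(s)\le\sum_{n\notin\mathcal U}c_n(y_n)+\sum_{n\in\mathcal U}T_n,\qquad T_n=c_n(s_n)+\eta\pi_n(y_n-s_n).\tag{6}$$

Put $\bar a=p/\beta$, and call $n\in\mathcal U$ *tight* if $a_n(s_n)=\bar a$. A tight supplier has $c_n(s_n)=\bar as_n$ and $c_n(y_n)\ge\bar ay_n$.

By (5), $C(s)\le\bar a$. If some tight supplier has $y_n\ge1/\Lambda$, then $C(y)\ge\bar a/\Lambda$ and we are done. So assume that every tight supplier has $y_n<1/\Lambda$. By (6), it suffices to show that $T_n\le\Lambda c_n(y_n)$ for each $n\in\mathcal U$.

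*Case 1: $n$ is not tight.* By (3)–(5), $\pi_n=\psi_n\le\kappa m_n$. Convexity gives $T_n\le\kappa c_n(y_n)\le\Lambda c_n(y_n)$.

*Case 2: $n$ is tight and $\mu\ge2$.* By (2), $\pi_n\le\Gamma p\le\Lambda\bar a$. Hence $T_n\le\bar as_n+\Lambda\bar a(y_n-s_n)\le\Lambda c_n(y_n)$.

*Case 3: $n$ is tight and $\mu=1$.* Here $\Gamma=K$. The inequality $q(s)\cdot\pi\le p$ gives
$$(1-s_n)\pi_n\le(K+1)p-(1-s_\ell)\pi_\ell .$$
Multiply by $\eta=m_\ell/\pi_\ell$. Since $\pi_\ell$ is at least the fraction in (2), we obtain
$$\eta(1-s_n)\pi_n\le\frac{(K+1)p\,m_\ell}{\pi_\ell}-(1-s_\ell)m_\ell\le Kp\le\Lambda\bar a .$$
As $s_n<y_n<1$, it follows that
$$\frac{T_n}{\bar a}\le s_n+\Lambda\frac{y_n-s_n}{1-s_n}=\Lambda y_n+s_n\Big(1-\frac{\Lambda(1-y_n)}{1-s_n}\Big)\le\Lambda y_n .$$
The last step uses $\Lambda(1-y_n)>\Lambda-1\ge1$. Thus $T_n\le\Lambda c_n(y_n)$. ∎

## Appendix C: Proof of Theorem 2

### A. Preparation

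All instances below have capacity limits $[0,1]$. DC flows are acyclic, so no line carries more than 1 when $s\ge0$. A flow limit of 2 is therefore never active.

For $\sigma,t,\xi>0$, define the *cost with slope $\sigma$ and knee $t$* by
$$c(x)=\sigma\int_0^x\min\{1,e^{(r-t)/\xi}\}\,dr .$$
It satisfies Assumption 1, and
$$c(x)\ge\sigma(x-t)^+,\qquad c(t)\le\sigma\xi,\qquad c'\le\sigma,\qquad c'(x)=\sigma\ \text{ for }x\ge t.\tag{7}$$

**Lemma 4.** Let $(X,Y,Z)$ be a triangle partition, let $j\in Y$ be a generator, and let $R>1$ and $\delta>0$. There are admittances, loads and a vector $h\in\mathbb R_+^N$ with the following properties.

- We have $h_j=1$, and $h$ is within $\delta$ of $R$ on $X$, of 1 on $Y$, and of 0 on $Z$.
- For any $F<\max_nh_n$, the flow limits can be chosen so that Assumption 2 holds and
$$P=\Big\{s\ge0:\ \sum_ns_n=1,\ h\cdot s\ge F\Big\}.$$
Here $h\cdot s\ge F$ is a line constraint, and no other line constraint is active on $P$.

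*Proof.* Choose a line $\{i,i'\}$ with $i\in X$ and $i'\in Z$, and put all load at $i$. Give every line inside a part the admittance $T$. Give the $X$–$Y$ lines total admittance 1, the $Y$–$Z$ lines total admittance $R-1$, and the $X$–$Z$ lines total admittance 1.

Let $\phi$ be the function on buses with $\phi_i=R$, $\phi_{i'}=0$, and $\mathbf L\phi=0$ at all other buses. By the maximum principle, $0\le\phi\le R$. Moreover, $\mathbf L\phi=I(e_i-e_{i'})$ for some $I>0$.

The function $\phi$ minimizes the energy $\phi^\top\mathbf L\phi$ given its two boundary values. The function equal to $R$, 1, 0 on $X$, $Y$, $Z$ has energy independent of $T$. Since the parts are connected, the variation of $\phi$ within each part tends to zero as $T\to\infty$. Thus $\phi\to R$ on $X$ and $\phi\to0$ on $Z$. Summing the equations $\mathbf L\phi=0$ over $Y$ shows that any limit value $\phi_Y$ satisfies $R-\phi_Y=(R-1)\phi_Y$, so $\phi_Y=1$. Take $T$ large and set $h_n=\phi_n/\phi_j$.

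If a balanced profile $s$ produces the angles $\vartheta$, the symmetry of $\mathbf L$ gives
$$\phi_j\,(h\cdot s)-R=\phi^\top\mathbf L\vartheta=I(\vartheta_i-\vartheta_{i'}).$$
So the flow from $i'$ to $i$ is $\alpha(R/\phi_j-h\cdot s)$ for a constant $\alpha>0$, and it is nonnegative when $s\ge0$. Give this line the limit $\alpha(R/\phi_j-F)>0$, and give all other lines the limit 2. Any positive profile close to a vertex $e_n$ with $h_n>F$ is strictly feasible. ∎

### B. The Bound from a Triangle Partition

Let $R^*=(N-N_Y-1)/\max\{N_X-1,1\}$. We may assume $R^*>1$, since otherwise the claim is trivial. Fix $R\in(1,R^*)$ and generators $k\in X$ and $j\in Y$. Choose a third generator $b$, in $X$ if $N_X\ge2$ and in $Z$ otherwise.

*Step 1: The network.* Let $h^0$ equal $R$, 1, 0 on $X$, $Y$, $Z$. Then
$$(N-1)\big(h^0\cdot q(e_b)-1\big)=\sum_{n\ne b}(h_n^0-1)=
\begin{cases}(N_X-1)(R-1)-N_Z,&N_X\ge2,\\ R-N_Z,&N_X=1.\end{cases}$$
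In both cases this is negative, because $R<R^*$.

For small $\varepsilon>0$, define a profile $t$ by $t_k=\varepsilon^2$, $t_n=\varepsilon$ for $n\ne k,b$, and $\sum_nt_n=1$. Take $\varepsilon$ small enough that $t_b\ge\varepsilon$, $(R+1)\varepsilon<1$ and $h^0\cdot q(t)<1$. Apply Lemma 4 with $\delta<1$ so small that $h\cdot q(t)<1$ and $h$ is not constant. Put $F=h\cdot t$, which is less than $\max_nh_n$.

Whenever $h\cdot s=F$, we have $h\cdot q(s)=h\cdot q(t)$. Hence
$$h\cdot\big(e_j-q(s)\big)=1-h\cdot q(t)>0.\tag{8}$$
So no line ever prevents supplier $j$ from increasing.

*Step 2: The costs.* Let $c_k(x)=\gamma x$ with $\gamma=(1+3\varepsilon)/\beta$. Give each $n\ne k$ the cost with slope $\max\{h_n,1\}$ and knee $t_n$. In particular, supplier $j$ has slope 1. Since $t\in P$, (7) gives
$$C(s^*)\le\gamma\varepsilon^2+N(R+1)\xi .\tag{9}$$

*Step 3: Every $\beta$-viable SFE costs at least $h_k\varepsilon^2$.* Let $(s,p)$ be such an SFE. Since $h_k\varepsilon^2<\varepsilon$, we may assume $C(s)<\varepsilon$. All slopes are at least 1, so
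$$\sum_n(t_n-s_n)^+=\sum_n(s_n-t_n)^+\le C(s)<\varepsilon .$$
Hence $s_n>0$ for all $n\ne k$, and $s_j<2\varepsilon$.

Suppose $s_k>0$. Then no capacity limit is active, and by (8) supplier $j$ can increase. Proposition 1 gives
$$p\le g_j(s_j)\le1+2\varepsilon<\beta\gamma .$$
This contradicts $\beta$-viability for supplier $k$. So $s_k=0$, and by (7),
$$C(s)\ge\sum_{n\ne k}h_n(s_n-t_n)=h\cdot s-F+h_kt_k\ge h_k\varepsilon^2 .$$

*Step 4: Limits.* Divide by (9) and let $\xi\to0$. This gives $\rho_\beta\ge\beta h_k/(1+3\varepsilon)$. Letting $\delta\to0$, then $\varepsilon\to0$, and then $R\to R^*$ gives $\rho_\beta\ge\beta R^*$.

### C. The Bound for Every Topology

We adapt the example of [3], keeping the equilibrium away from the capacity limits. Set all flow limits to 2. Fix a generator $b$ and a number $\gamma\in(1,\kappa)$. Give $b$ the cost with slope 1 and knee $t_b=1-(N-1)\varepsilon-\varepsilon^2$. Give every other supplier the cost with slope $\gamma$ and knee $t_n=\varepsilon$.

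Take $\varepsilon<1/2$ so small that $t_b\ge\varepsilon$ and $\gamma(1+2\varepsilon)<1+t_b/K$. The profile $t+\varepsilon^2e_b$ shows that $C(s^*)\le\varepsilon^2+2N\xi$.

Let $(s,p)$ be an SFE with $C(s)<\varepsilon$. Then
$$\sum_n(t_n-s_n)^+\le\sum_n(s_n-t_n)^+<\varepsilon .$$
So $s>0$, and $s_n<2\varepsilon$ for $n\ne b$. No constraint is active, so $g_n(s_n)=p$ for all $n$. In particular, $p\le\gamma(1+2\varepsilon)$.

This rules out $s_b\ge t_b$, which would give $p\ge1+t_b/K$. Hence
$$C(s)\ge\gamma\sum_{n\ne b}(s_n-t_n)\ge\gamma\varepsilon^2 .$$
Since $\varepsilon>\gamma\varepsilon^2$, every SFE costs at least $\gamma\varepsilon^2$. Letting $\xi\to0$ gives $\rho_\beta\ge\gamma$, and $\gamma<\kappa$ was arbitrary. ∎

## Appendix D: Proof of Corollary 1

Part (a) follows from Theorems 1(a) and 2. All upper bounds in (b) and (c) follow from Theorem 1(b).

For the lower bounds in (b), take a triangle partition with $\mu=N_X\le N_Y\le N_Z$. Then $N_Y\le(N-\mu)/2$, so $N-N_Y-1\ge(N-\mu-1)/2$. Theorem 2 gives $\rho_1\ge\Gamma/2$, and it gives $\rho_\beta\ge\beta\Gamma$ if $N_Y=\mu$.

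It remains to show $\rho_1\ge2$. If $N=3$, then $\kappa=2$. If $N\ge4$, then $N_Z\ge2$. The bound of Theorem 2 equals $N_Z$ when $N_X=1$, and it equals $1+N_Z/(N_X-1)>2$ otherwise.

For (c), we use the $st$-numbering theorem [16]. It states that for any edge $\{i,i'\}$ of a 2-connected graph, the vertices can be ordered from $i$ to $i'$ so that every other vertex has both an earlier and a later neighbor. Every initial segment and every final segment of such an order is connected.

Choose $i$ to be a generator bus, and let $j$ be the second generator bus in the order. Let $X$ be the set of buses before $j$, let $Y=\{j\}$, and let $Z$ be the set of buses after $j$. Then $Z$ contains $N-2\ge1$ generators. Bus $j$ has neighbors in both $X$ and $Z$, and the line $\{i,i'\}$ joins $X$ to $Z$. This is a triangle partition with $N_X=N_Y=1$. Hence $\Gamma=N-2$, and the bounds above give (c). ∎

## Appendix E: Proof of Theorem 3

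The argument of Appendix A also characterizes private-limit SFE. The only change is that "can increase" and "can decrease" now refer to the line limits, the supplier's own capacity limits, and the bound $x\le1$ on its output.

*Part (a).* Let $s=s^{**}$, and let $P'$ be the set of balanced profiles that satisfy the line limits. The optimality conditions for $s$ give a vector $\lambda$ such that $s$ minimizes $\lambda\cdot y$ over $P'$ and
$$g_n(s_n)\le\lambda_n\ \text{ if }s_n>0,\qquad g_n(s_n)\ge\lambda_n\ \text{ if }s_n<\bar s_n .$$
Put $p=\max_n\lambda_n$. Every supplier with positive output has $0<g_n(s_n)\le p$. This gives $p>0$, cost recovery, and the equilibrium condition for suppliers that can decrease.

Suppose $j$ can increase. Then $e_j-q(s)$ is a feasible direction for $P'$ at $s$, and so is $s^\circ-s$. Hence so is
$$e_j-q(s)+\frac{s^\circ-s}{N-1}=e_j-q(s^\circ).$$
By Lemma 1, there are no junctions. Lemma 2 with $r=q(s^\circ)>0$ then shows that $e_j-e_k$ is a feasible direction for $P'$ for every $k\ne j$. Thus $\lambda_j=p$. Since $s_j<\bar s_j$, we get $g_j(s_j)\ge p$, as required.

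*Part (b).* Take a triangle partition $(X,Y,Z)$ and a generator $j\in Y$. Since $N_Z\ge1$, we can choose $1<F<R$ with $RN_X+N_Y<N$. Apply Lemma 4 with $\delta$ so small that $h_n>F$ on $X$, $h_n<F$ outside $X$, and $\sum_nh_n<N$. Give the generators in $X$ the unit cost $3/\beta$, and give all others the unit cost 1.

Every $s\in P$ has $s(X)>0$, and therefore $s_j<1$. If $h\cdot s=F$, then
$$h\cdot q(s)=\frac{\sum_nh_n-F}{N-1}<1=h_j .$$
So supplier $j$ can increase at every $s\in P$. Every private-limit SFE therefore has $p\le g_j(s_j)\le2$. Some generator in $X$ has positive output, and $\beta$-viability for that generator requires $p\ge3$. ∎
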